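\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cTT}{\mathcal{T}^{\mathrm{thresh}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{h}}}
\newcommand{\nid}{n^{*}_{\mathrm{identical}}}
\newcommand{\nnid}{n^{*}_{\textup{non-identical}}}

\title{Communication-constrained hypothesis testing:\\
A greedy quantizer and a short proof of reverse data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pensia, Jog, and Loh proved that quantizing each sample raises the sample complexity of simple binary hypothesis testing by at most a logarithmic factor. Their result rests on a reverse data processing inequality for $f$-divergences. We give a short proof of this inequality. Sort the symbols by likelihood ratio and, moving inward from the extremes, close a cell whenever it holds a prescribed amount of divergence. One summation by parts bounds the divergence that is lost, and yields both the logarithmic factor and the dependence on the alphabet size. The argument uses only the convexity and nonnegativity of $f$. It recovers the full theorem with smaller constants, including the threshold form of the channel and the polynomial-time algorithm. We also prove the matching lower bound by a direct calculation that applies to every channel.
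\end{abstract}

\section{Introduction}

In decentralized detection~\cite{Tsi93}, each of $n$ users holds an independent sample from a distribution that is known to be either $p$ or $q$. Each user sends one of $D$ messages to a server, which must identify the distribution. If the server saw the samples, it would need $n^*\asymp 1/\hel^2(p,q)$ of them, where $\hel$ is the Hellinger distance. For distributions on $k$ symbols, Pensia, Jog, and Loh~\cite{PJL} showed that
\begin{equation}\label{eq:intro}
O\left(n^*\max\left\{1,\frac{\min\{k,\log n^*\}}{D}\right\}\right)
\end{equation}
users suffice, and that this is tight in the worst case. All users can apply the same likelihood ratio quantizer, which can be found in polynomial time. The main theorem behind the bound~\eqref{eq:intro} is a \emph{reverse data processing inequality}~\cite[Theorem 3.2]{PJL}. It says that, for a class of $f$-divergences, some threshold quantizer retains the divergence up to a factor of this form.

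\paragraph{Existing proofs}
The proof in~\cite{PJL} treats likelihood ratios near $1$ and far from $1$ as separate cases. In the former case, it compares $f(1+x)$ with a power of $x$ and applies a reverse Markov inequality. That inequality in turn needs two constructions: the atoms of largest contribution for the factor $k$, and a geometric grid with an optimized offset for the logarithm. Kazemi, Pensia, and Jog~\cite{KPJ25} extend the theorem to further divergences using the same reverse Markov inequality. Compton and Li~\cite{CL26} give a shorter account of the same method for the Hellinger distance and $D=2$.

Earlier, Bhatt, Nazer, Ordentlich, and Polyanskiy~\cite{BNOP21} proved the analogous result for mutual information with a binary input. It implies the Hellinger case, because the Jensen--Shannon divergence is comparable to $\hel^2$. They first build a quantizer with logarithmically many cells from level sets of the pointwise information, and then keep its most informative cells. The result of these two stages need not be a threshold quantizer. That property and an efficient algorithm come from the theory of optimal quantizers; see Kurkoski and Yagi~\cite{KY14}. This leads to the following question:
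\begin{quote}
\centering\itshape Can one construction, with one estimate, give the entire theorem?
\end{quote}

\paragraph{A greedy quantizer}
We show that it can. The idea is to prescribe how much divergence each cell should hold, and to let this determine the thresholds. We add symbols to a cell, most extreme likelihood ratio first, until the cell contributes at least $\lambda$, and then start a new cell. If $D-1$ cells fill up, we have retained $(D-1)\lambda$. Otherwise we can keep every full cell, and it remains to bound the loss from merging symbols. This loss telescopes across the cells, so its bound does not depend on how many cells there are.

Several ingredients are familiar. The closing rule is the next-fit rule for bin covering~\cite{AJKL84}. Greedy merging, with a different rule and additive guarantees, is used to construct polar codes~\cite{TV13,KT17}. Monotonicity of chord slopes is a standard tool for reverse Pinsker inequalities~\cite{SV16}. Our logarithm comes from the classical weak-$L^1$ integral $\int\min\{1,\lambda/t\}\,dt$, which also appears in~\cite{PJL}. What we add is that, under the greedy rule, a single such integral controls the loss for every $D$.

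\paragraph{Our contributions}
\begin{enumerate}
\item (Reverse data processing.) We prove the inequality for every nonnegative convex $f$ with $f(1)=0$ (Theorem~\ref{thm:main}). The proof has no split into large and small ratios, no local expansion of $f$, no grid of thresholds, and no reverse Markov inequality. Theorem 3.2 and Corollary 3.4 of~\cite{PJL} follow by substitution.
\item (Tightness.) We bound the contribution of each output of an arbitrary channel on a hard instance (Lemma~\ref{lem:tight}). The lower bound therefore needs neither the optimality of threshold tests nor a reduction to identical channels.
\item (Hypothesis testing.) We deduce the bound~\eqref{eq:intro} and its tightness, which are Theorems 4.1 and 4.3 of~\cite{PJL}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rdpi} proves the inequality and its tightness, and Section~\ref{sec:testing} applies them to testing.

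\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Logarithms are natural. Throughout, $p\ne q$ are distributions on $[k]=\{1,\dots,k\}$, and symbols with $p_i=q_i=0$ are deleted. The likelihood ratio of a nonempty set $A$ is $r(A)=p(A)/q(A)\in[0,\infty]$, and $r_i=r(\{i\})$. We write $\dtv(p,q)=\frac12\sum_i|p_i-q_i|$ and $\hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le2$. The Cauchy--Schwarz inequality gives $\dtv\le\hel$. The set of all channels, possibly randomized, from $[k]$ to $D$ outputs is $\cT_D$, and $\bT p$ is the output distribution of $\bT$ under $p$.

\subsection{Definitions and basic facts}

\begin{definition}[$f$-divergence]
For convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, let $I_f(p,q)=\sum_iq_if(p_i/q_i)$. Here $f(0)=\lim_{x\downarrow0}f(x)$, $0f(0/0)=0$, and $0f(a/0)=a\lim_{x\to\infty}f(x)/x$ for $a>0$.
\end{definition}

The usual data processing inequality states that $I_f(\bT p,\bT q)\le I_f(p,q)$ for every channel $\bT$.

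\begin{definition}[Threshold channel]
A channel belongs to $\cTT_D$ if, for some $0<\gamma_1\le\dots\le\gamma_{D-1}<\infty$, it reports on input $i$ which of the intervals $[0,\gamma_1),[\gamma_1,\gamma_2),\dots,[\gamma_{D-1},\infty]$ contains $r_i$.
\end{definition}

Suppose that the ratios $r_i$ are distinct and sorted. Then any partition into at least two and at most $D$ blocks of consecutive symbols defines a channel in $\cTT_D$. Indeed, we can put a threshold between each pair of neighboring blocks, repeating one if there are fewer than $D$ blocks.

\subsection{Testing under communication constraints}

User $j\in[n]$ passes a sample through a channel $\bT_j\in\cT_D$. A test based on the $n$ outputs \emph{succeeds} if its error probabilities under $p$ and $q$ sum to at most $0.1$. Let $\nnid(D)$ be the least $n$ for which some channels and some test succeed. Define $\nid(D)\ge\nnid(D)$ in the same way with all $\bT_j$ equal, and define $n^*$ in the same way with no quantization.

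\begin{fact}[Hellinger distance and testing; standard]\label{fact:test}
Let $H=\sum_{j=1}^n\hel^2(\bT_jp,\bT_jq)$. A successful test exists if $H\ge5$, and only if $H\ge0.8$. In particular, $0.8\le n^*\hel^2(p,q)\le7$.
\end{fact}

\begin{proof}
Let $P$ and $Q$ be the two joint laws of the outputs, and let
\[
\beta=\sum_y\sqrt{P(y)Q(y)}=\prod_j\Big(1-\tfrac12\hel^2(\bT_jp,\bT_jq)\Big).
\]
The least sum of errors is $1-\dtv(P,Q)=\sum_y\min\{P(y),Q(y)\}\le\beta\le e^{-H/2}$. Conversely, success requires $0.81\le\dtv^2(P,Q)\le\hel^2(P,Q)=2(1-\beta)\le H$. For the last claim, take identity channels and note that $\lceil5/\hel^2(p,q)\rceil\le7/\hel^2(p,q)$.
\end{proof}

\section{Reverse data processing by greedy quantization}\label{sec:rdpi}

We will use $f$ through its chord slope
\[
\sigma(x)=\frac{f(x)}{|x-1|},\qquad x\in[0,\infty]\setminus\{1\},
\]
defined by limits at $0$ and $\infty$. Since $f$ is convex and $f(1)=0$, the function $\sigma$ is nondecreasing as $x$ moves away from $1$ in either direction.

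\subsection{Main result}

\begin{theorem}[Reverse data processing]\label{thm:main}
Let $f\ge0$ be convex with $f(1)=0$, and suppose that $I:=I_f(p,q)\in(0,\infty)$. Let $\tau=\dtv(p,q)$ and $B=\max_{i:\,r_i\ne1}\sigma(r_i)$. For every $D\ge2$, there is a channel $\bT^*\in\cTT_D$ with
\begin{equation}\label{eq:main}
1\le\frac{I_f(p,q)}{I_f(\bT^*p,\bT^*q)}\le2+\frac{2L}{D-1},
\qquad\text{where}\quad L=\min\left\{k,\;2\log\frac{4B\tau}{I}\right\}.
\end{equation}
It can be found with one sort and $O(k)$ further operations, counting an evaluation of $f$ or $\log$ as one operation.
\end{theorem}

Note that $I=\sum_{i:\,r_i\neq1}|p_i-q_i|\,\sigma(r_i)\le2B\tau$, so $L>0$. The proof is in Section~\ref{sec:proof}. We first check that the theorem contains the statements of~\cite{PJL}. There, $I_f$ is called \emph{well-behaved} if $f$ is convex and nonnegative, $f(1)=0$, $f(x)=xf(1/x)$, and there are $\alpha,\kappa,C_1,C_2>0$ such that $C_1x^\alpha\le f(1+x)\le C_2x^\alpha$ on $[0,\kappa]$.

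\begin{corollary}[{Well-behaved divergences; \cite[Theorem 3.2]{PJL}}]\label{cor:pjl}
Let $I_f$ be well-behaved, with $I=I_f(p,q)\in(0,\infty)$. Let $\nu\in[0,1]$ satisfy $q_i\ge\nu p_i$ and $p_i\ge\nu q_i$ for all $i$. Set $k'=1+\log(4C_2\kappa^\alpha/I)$ and $R=\min\{k,k'\}$. Then the channel of Theorem~\ref{thm:main} satisfies
\[
\frac{I_f(p,q)}{I_f(\bT^*p,\bT^*q)}\le4\,\frac{f(\nu)}{f(1/(1+\kappa))}+10\max\left\{1,\frac RD\right\}.
\]
\end{corollary}

The bound in~\cite{PJL} has $52C_2/C_1\ge52$ in place of $10$.

\begin{proof}
Since $p\ne q$, we have $\nu<1$. Symmetry gives $\sigma(1/x)=\sigma(x)$, so $B\le\sigma(\nu)=f(\nu)/(1-\nu)$. Also $\tau=\sum_i(p_i-q_i)_+\le1-\nu$. With $a=f(\nu)/f(1/(1+\kappa))$, it follows that
\[
B\tau\le f(\nu)=a\,\frac{f(1+\kappa)}{1+\kappa}\le aC_2\kappa^\alpha.
\]
As $\log a\le a$, we get $L\le\min\{k,2a+2k'\}\le2a+2R$. Substitute this into~\eqref{eq:main} and use $D-1\ge D/2\ge1$.
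\end{proof}

\begin{corollary}[{Hellinger distance; \cite[Corollary 3.4]{PJL}}]\label{cor:hel}
Let $h=\hel(p,q)$. For $f(x)=(\sqrt x-1)^2$, the channel of Theorem~\ref{thm:main} satisfies
\[
\frac{\hel^2(p,q)}{\hel^2(\bT^*p,\bT^*q)}\le2+\frac{2\min\{k,\log(16/h^2)\}}{D-1}
\le14\max\left\{1,\frac{\min\{k,\log(4/h^2)\}}{D}\right\}.
\]
\end{corollary}

\begin{proof}
Here $\sigma(x)=|\sqrt x-1|/(\sqrt x+1)\le1$ and $\tau\le h$, which gives the first inequality. For the second, $h^2\le2$ implies $\log(16/h^2)\le3\log(4/h^2)$.
\end{proof}

The constant in~\cite{PJL} is $1800$. The next lemma, proved in Section~\ref{sec:tight}, shows that the order of Corollary~\ref{cor:hel} cannot be improved. It contains~\cite[Lemma 3.6]{PJL}.

\begin{lemma}[Tightness]\label{lem:tight}
For every $\rho\in(0,1/4]$, there are distributions $p$ and $q$ on $k$ symbols such that $\log(1/\rho)\le k\le6\log(1/\rho)$, $\rho/25\le\hel^2(p,q)\le\rho$, and
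\[
\hel^2(\bT p,\bT q)\le\frac{40D}{k}\,\hel^2(p,q)\qquad\text{for all $D\ge2$ and $\bT\in\cT_D$.}
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Merge symbols that have the same likelihood ratio; this does not change $I$, $\tau$, or $B$. The \emph{value} of a nonempty set $A$ is $v(A)=q(A)f(p(A)/q(A))\ge0$. The divergence retained by a partition is the sum of the values of its cells. Call $\{i:r_i>1\}$ and $\{i:r_i<1\}$ the two \emph{sides}. For $A$ within one side,
\[
v(A)=w(A)\,\sigma(r(A)),\qquad\text{where } w(A)=|p(A)-q(A)|.
\]
On each side, the \emph{weight} $w$ is additive and at most $\tau$.

\paragraph{The sweep}
Fix $\lambda>0$ and a side. Label its symbols $1,\dots,m$, starting from the ratio farthest from $1$ and moving toward $1$. Add them in this order to an initially empty cell. Whenever the cell has value at least $\lambda$, \emph{close} it and start a new empty cell.

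\begin{lemma}[Loss of a sweep]\label{lem:sweep}
The closed cells satisfy
\[
\sum_{i=1}^mv(\{i\})-\sum_{C\text{ closed}}v(C)\le\min\left\{m\lambda,\ \int_0^B\min\{\tau,\lambda/t\}\,dt\right\}.
\]
\end{lemma}

\begin{proof}
Let $A_i$ be the cell just after symbol $i$ is added, and put $s_i=\sigma(r(A_i))$ and $s_{m+1}=0$. The ratio of a disjoint union lies between the ratios of its parts, and each new symbol has a ratio closer to $1$ than all earlier ones. Hence
\[
s_i\ge\sigma(r_i)\qquad\text{and}\qquad B\ge s_1\ge\dots\ge s_{m+1}=0.
\]
Let $u_i$ be the weight left open after step $i$. That is, $u_0=0$, $u_i=0$ if $A_i$ is closed, and $u_i=w(A_i)$ otherwise. Then $u_i\le\tau$, and the closing rule gives $u_is_i<\lambda$.

Since $w(A_i)=u_{i-1}+w(\{i\})$, we have
\[
v(\{i\})\le w(\{i\})\,s_i=v(A_i)-u_{i-1}s_i.
\]
Sum over $i$, using $\sum_iv(A_i)=\sum_{C\text{ closed}}v(C)+\sum_iu_is_i$, to obtain
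\[
\sum_{i=1}^mv(\{i\})-\sum_{C\text{ closed}}v(C)\le\sum_{i=1}^mu_i(s_i-s_{i+1}).
\]
Each term on the right is at most $\lambda$. The sum is also at most the stated integral, because $u_i\le\min\{\tau,\lambda/t\}$ for all $t\in(s_{i+1},s_i]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sweep one side and then the other, with $\lambda=I/(2(L+D-1))$. Splitting the integral in Lemma~\ref{lem:sweep} at $t=I/(4\tau)\le B$ bounds it by $I/4+\lambda\log(4B\tau/I)$. The two sweeps therefore lose at most $I/2+\lambda L$ in total, and so the closed cells have total value at least
\[
I/2-\lambda L=(D-1)\lambda.
\]
Keep the first $D-1$ closed cells, or all of them if there are fewer. Each closed cell has value at least $\lambda$, so in either event the kept cells have total value at least $(D-1)\lambda$.

The kept cells are blocks of consecutive symbols, removed successively from the two ends of the sorted list. The remaining symbols, if any, form one more block. This partition defines $\bT^*\in\cTT_D$ with $I_f(\bT^*p,\bT^*q)\ge(D-1)\lambda$, which is the upper bound in~\eqref{eq:main}. The lower bound is ordinary data processing. After sorting, the sweeps need only running totals of $p$ and $q$, so they take $O(k)$ operations.
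\end{proof}

\subsection{Proof of tightness}\label{sec:tight}

The instance below is a variant of the geometric example in~\cite{PJL}. Our change is to the analysis: every input symbol contributes about the same amount, and no output can contribute more than a constant times that amount.

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Take the $k=2m$ symbols $\pm1,\dots,\pm m$, and set
\[
q_{\pm j}=\frac{4^j}{Z},\qquad p_{\pm j}=\frac{4^j\pm2^j}{Z},\qquad Z=2\sum_{j=1}^m4^j.
\]
Each symbol $x$ has $(p_x-q_x)^2=q_x/Z$ and $q_x\le(\sqrt{p_x}+\sqrt{q_x})^2\le5q_x$. Thus
\begin{equation}\label{eq:hard}
\frac{k}{5Z}\le\hel^2(p,q)\le\frac kZ.
\end{equation}
Fix $\bT\in\cT_D$ and an output $y$, whose probabilities under $p$ and $q$ we denote by $p'$ and $q'$. With $t_j=\bT(y\mid j)+\bT(y\mid-j)\in[0,2]$, we have
\[
Z^2(p'-q')^2\le\Big(\sum_jt_j2^j\Big)^2\le2\sum_jt_j2^j\sum_{i\le j}t_i2^i\le8\sum_jt_j4^j=8Zq'.
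\]
Hence $(\sqrt{p'}-\sqrt{q'})^2\le8/Z$. Summing over the outputs and using~\eqref{eq:hard} gives $\hel^2(\bT p,\bT q)\le8D/Z\le(40D/k)\,\hel^2(p,q)$.

It remains to choose $m$. The quantity $k/Z$ equals $1/4$ when $m=1$. Increasing $m$ by one replaces $Z$ with $4Z+8$, and so divides $k/Z$ by a factor in $[2,5]$. The least $m$ with $k/Z\le\rho$ therefore satisfies $k/Z\ge\rho/5$ and $\log_5(1/\rho)\le m\le\log_2(2.5/\rho)$. Together with~\eqref{eq:hard} and $\rho\le1/4$, this gives the stated ranges for $\hel^2(p,q)$ and $k$.
\end{proof}

\section{Simple binary hypothesis testing}\label{sec:testing}

As in~\cite{PJL}, Fact~\ref{fact:test} turns the preceding bounds into statements about sample complexity.

\subsection{Upper bound}

\begin{theorem}[{\cite[Theorem 4.1]{PJL}}]
For all distributions $p\ne q$ on $[k]$ and all $D\ge2$,
\[
\nid(D)\le105\,n^*\max\left\{1,\frac{\min\{k,\log n^*\}}{D}\right\}.
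\]
A threshold channel that achieves this bound can be found in $O(k\log k)$ operations.
\end{theorem}

\begin{proof}
Let every user apply the channel $\bT^*$ of Corollary~\ref{cor:hel}. By Fact~\ref{fact:test}, $1/h^2\le1.25\,n^*$, and so $\log(16/h^2)\le3+\log n^*$. Applying the same fact to $\bT^*p$ and $\bT^*q$ yields
\[
\nid(D)\le\frac{7}{\hel^2(\bT^*p,\bT^*q)}\le\frac{14}{h^2}\left(1+\frac{3+\min\{k,\log n^*\}}{D-1}\right)
\le17.5\,n^*\left(4+\frac{2\min\{k,\log n^*\}}{D}\right).\qedhere
\]
\end{proof}

\subsection{Lower bound}

\begin{theorem}[{\cite[Theorem 4.3]{PJL}}]
For every integer $n_0\ge1$, there are distributions $p$ and $q$ on $\Theta(\log(2n_0))$ symbols such that $n^*=\Theta(n_0)$ and, for all $D\ge2$,
\[
\nnid(D)\ge\frac{n_0\log n_0}{D}.
\]
\end{theorem}

\begin{proof}
Take the pair from Lemma~\ref{lem:tight} with $\rho=1/(50n_0)$. Fact~\ref{fact:test} gives $n^*=\Theta(n_0)$. If a test succeeds with channels $\bT_1,\dots,\bT_n\in\cT_D$, then
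\[
0.8\le\sum_{j=1}^n\hel^2(\bT_jp,\bT_jq)\le\frac{40nD\rho}{k}.
\]
Thus $n\ge n_0k/D\ge n_0\log(n_0)/D$.
\end{proof}

\section{Discussion}

We obtained the reverse data processing inequality from one greedy rule and one sum, $\sum_iu_i(s_i-s_{i+1})$. Counting its terms gives the factor $k$, and comparing it with an integral gives the logarithm. Symmetry and the local behavior of $f$ were needed only to restate the bound in the parameters of~\cite{PJL}.

The proof also gives a finer bound for individual pairs. For the Hellinger distance, the logarithm in Theorem~\ref{thm:main} is at most $\log(4\dtv(p,q)/\hel^2(p,q))$, which is a constant whenever $\dtv(p,q)\asymp\hel^2(p,q)$.

We have not revisited the robust and $M$-ary results of~\cite{PJL}. Their upper bound for robust binary testing and their tournament bounds use reverse data processing only through its Hellinger case, so the greedy channel can be used there as well.

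\begin{thebibliography}{BNOP21}

\bibitem[AJKL84]{AJKL84}
S.~F. Assmann, D.~S. Johnson, D.~J. Kleitman, and J.~Y.-T. Leung.
On a dual version of the one-dimensional bin packing problem.
\emph{Journal of Algorithms}, 5(4), 1984.

\bibitem[BNOP21]{BNOP21}
A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy.
Information-distilling quantizers.
\emph{IEEE Transactions on Information Theory}, 67(4), 2021. arXiv:1812.03031.

\bibitem[CL26]{CL26}
S.~Compton and J.~Li.
Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more.
arXiv:2606.11469, 2026.

\bibitem[KPJ25]{KPJ25}
H.~Kazemi, A.~Pensia, and V.~Jog.
The sample complexity of distributed simple binary hypothesis testing under information constraints.
arXiv:2506.13686, 2025.

\bibitem[KT17]{KT17}
A.~Kartowsky and I.~Tal.
Greedy-merge degrading has optimal power-law.
arXiv:1701.02119, 2017.

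\bibitem[KY14]{KY14}
B.~M. Kurkoski and H.~Yagi.
Quantization of binary-input discrete memoryless channels.
\emph{IEEE Transactions on Information Theory}, 60(8), 2014.

\bibitem[PJL22]{PJL}
A.~Pensia, V.~Jog, and P.-L. Loh.
Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities.
arXiv:2206.02765, 2022.

\bibitem[SV16]{SV16}
I.~Sason and S.~Verd\'u.
$f$-divergence inequalities.
\emph{IEEE Transactions on Information Theory}, 62(11), 2016.

\bibitem[Tsi93]{Tsi93}
J.~N. Tsitsiklis.
Decentralized detection.
In \emph{Advances in Statistical Signal Processing}, volume~2, 1993.

\bibitem[TV13]{TV13}
I.~Tal and A.~Vardy.
How to construct polar codes.
\emph{IEEE Transactions on Information Theory}, 59(10), 2013.

\end{thebibliography}

\end{document}
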